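# INTEGRAL POLYHEDRA AND NULL VECTORS MODULO A PRIME

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $A$ be a matrix of integers, and consider the polyhedra

$$\{x \mid Ax\ge b,\ x\ge 0\}$$

as $b$ runs through the integral vectors. Hoffman and Kruskal [4] proved that all their vertices are integral if and only if $A$ is totally unimodular, that is, has no minors other than $0$ and $\pm1$. The "if" half is Cramer's rule. For the converse, the simplest proof we know is that of Veinott and Dantzig [9], which is the textbook proof [5, 6]. It adds slack variables, extends a submatrix to a basis, and translates each column of the inverse of that basis into the non-negative orthant.

We give a proof that needs none of these steps. If a prime $p$ divides a non-zero minor, then the corresponding submatrix has a non-zero null vector $u$ modulo $p$. Write $u$ with entries from $0,1,\dots,p-1$ and fill it out with zeros. Then

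$$x=u/p \quad\text{is a fractional vertex for}\quad b=\lfloor Ax\rfloor .$$

We prove the result in the full form of Theorems 1 and 2 of [4], which allow two-sided bounds, infinite bounds, and polyhedra without vertices. Section 1 states these theorems. Sections 2 and 3 prove them from elementary linear algebra and arithmetic, without the theory of minimal faces or any normal form for integer matrices. Section 4 compares the argument with earlier ones. The sufficient conditions for total unimodularity in the second half of [4] are a separate subject and are not treated here.

## 1. DEFINITIONS AND THEOREMS

Throughout, $A$ is an $m$ by $n$ integer matrix of rank $r$, with rows $A_1,\dots,A_m$. The bounds $b,b'$ (of length $m$) and $c,c'$ (of length $n$) have components in $\mathbb Z\cup\{\pm\infty\}$. Inequalities between vectors, and the roundings $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$, are taken componentwise. Put

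$$P(b;b')=\{x\in\mathbb R^n\mid b\le Ax\le b'\},$$

$$Q(b;b';c;c')=\{x\in P(b;b')\mid c\le x\le c'\}.$$

A *face* of a polyhedron is a non-empty set obtained by turning some of its defining inequalities, possibly none, into equations. A *vertex* is a point that forms a face by itself. A polyhedron is *integral* if each of its faces meets $\mathbb Z^n$. This is the "integral property" of [4], and it holds vacuously for an empty polyhedron.

We identify a set $S$ of $k$ rows of $A$ with the matrix they form, and write $\gcd(S)$ for the greatest common divisor of its $k$ by $k$ minors. It is taken to be $0$ when the rows are dependent. The determinant of order zero is $1$.

**THEOREM 1** (Hoffman and Kruskal). *For an integer matrix $A$ of rank $r$, each of these statements implies the others:*

- (1.1) *$P(b;b')$ is integral for all $b,b'$;*
- (1.2) *$P(b;\infty)$ is integral for all $b$;*
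- (1.2′) *$P(-\infty;b')$ is integral for all $b'$;*
- (1.3) *$\gcd(S)=1$ whenever $S$ consists of $r$ independent rows of $A$;*
- (1.4) *no set $S$ of rows of $A$ has $\gcd(S)>1$.*

When the variables are bounded as well, the condition on greatest common divisors becomes a condition on the individual minors. This is the form in which the result is usually quoted.

**THEOREM 2** (Hoffman and Kruskal). *For an integer matrix $A$, each of these statements implies the others:*

- (1.5) *$Q(b;b';c;c')$ is integral for all $b,b',c,c'$;*
- (1.6) *there is a $c\in\mathbb Z^n$ such that $Q(b;\infty;c;\infty)$ is integral for all $b$;*
- (1.6′) *there is a $c\in\mathbb Z^n$ such that $Q(-\infty;b';c;\infty)$ is integral for all $b'$;*
- (1.6″) *there is a $c'\in\mathbb Z^n$ such that $Q(b;\infty;-\infty;c')$ is integral for all $b$;*
- (1.6‴) *there is a $c'\in\mathbb Z^n$ such that $Q(-\infty;b';-\infty;c')$ is integral for all $b'$;*
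- (1.7) *$A$ is totally unimodular.*

## 2. PROOF OF THEOREM 1

The implications (1.1) ⟹ (1.2), (1.1) ⟹ (1.2′) and (1.4) ⟹ (1.3) are immediate. One lemma takes care of the faces in both theorems.¹

**LEMMA.** *Every face $F$ of $P(b;b')$ contains a point $x$ such that $Sx$ is integral for some set $S$ of $r$ independent rows of $A$.*

PROOF. Choose $x\in F$ so that $Ax$ has as many integer components as possible, and let $R$ be the set of rows giving those components. If $R$ has rank less than $r$, there is a $y$ with $Ry=0$ and $Ay\ne0$. Increase $t$ from $0$ until a further component of $A(x+ty)$ first becomes an integer. The integer components have not moved, and no other component has passed an integer. Since all finite bounds are integers, $x+ty$ still satisfies the equations and inequalities defining $F$. This contradicts the choice of $x$. So $R$ has rank $r$, and we choose $S$ within $R$. ∎

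PROOF THAT (1.3) ⟹ (1.1).² Given a face $F$, take $x$ and $S$ from the Lemma. Consider the integers $q$ for which

$$Sz=q\,Sx$$

has an integral solution $z$. They form an additive group. This group contains each $r$ by $r$ minor $\det E$ of $S$, for we may take $z$ equal to $(\operatorname{adj}E)\,Sx$ in the columns of $E$ and zero elsewhere. Hence it contains $\gcd(S)=1$, and $Sz=Sx$ for some integral $z$. The rows of $S$ span those of $A$, so $Az=Ax$, and therefore $z\in F$. ∎

PROOF THAT (1.2) OR (1.2′) ⟹ (1.4). Suppose that a set $S$ of $k$ rows has $\gcd(S)>1$, and let $p$ be a prime factor of $\gcd(S)$. Modulo $p$ the rank of $S$ is less than $k$, so there is a $d\in\mathbb Z^k$ for which $Sz=d$ has no integral solution. Over the reals the rank is $k$, so there is a real solution $x$. Thus the equations $Sz=d$ define a face of $P(\lfloor Ax\rfloor;\infty)$ that contains $x$ but no integral point.³ They do the same for $P(-\infty;\lceil Ax\rceil)$. ∎

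Theorem 1 follows.

> ¹ The Lemma is the familiar passage to a minimal face, phrased as a rounding step in the manner of Beck and Fiala [1].
>
> ² That $\gcd(S)=1$ guarantees integral solutions is classical; see Smith [7] and [6, Chapter 4]. We prove it on the spot.
>
> ³ The device of rounding $Ax$ to obtain a right-hand side is from the proof of Lemma 2 in [4].

## 3. PROOF OF THEOREM 2

Condition (1.5) includes (1.6) and its three variants as special cases. Of the two remaining arguments, the first uses only the Lemma, and the second uses nothing from Section 2.

PROOF THAT (1.7) ⟹ (1.5). Apply the Lemma to $A$ with the $n$ unit rows appended, a matrix of rank $n$. It gives, in any face of $Q(b;b';c;c')$, a point $x$ with $Sx$ integral, where $S$ consists of $n$ independent rows of the enlarged matrix. Expansion along the unit rows shows that $\det S$ is, up to sign, a minor of $A$. Hence $\det S=\pm1$, and $x$ is integral by Cramer's rule. ∎

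PROOF THAT (1.6) ⟹ (1.7). Suppose that a square submatrix $E$ of $A$ has $|\det E|>1$, and let $p$ be a prime factor of $\det E$. Then $E$ is singular modulo $p$, so $Eu\equiv0\pmod p$ for some $u\neq0$ with entries in $\{0,1,\dots,p-1\}$. Extend $u$ by zeros to the other columns of $A$. For any $c\in\mathbb Z^n$, put

$$x=c+u/p,\qquad b=\lfloor Ax\rfloor. \tag{3.1}$$

The point $x$ is not integral, lies in $Q(b;\infty;c;\infty)$, and satisfies

$$A_ix=b_i\ \text{ for the rows } i \text{ of } E,\qquad x_j=c_j\ \text{ for the columns } j \text{ outside } E.$$

As $\det E\ne0$, these equations have no other solution. So $x$ is a vertex, and (1.6) fails. ∎

The same words prove that each variant of (1.6) implies (1.7). In (3.1), use $x=c'-u/p$ when the variables are bounded above, and $b'=\lceil Ax\rceil$ when $Ax$ is bounded above. Theorem 2 follows.

For example, let $A=E$ be the edge-vertex incidence matrix of an odd cycle, whose determinant is $\pm2$, and let $c=0$. Then $p=2$ and $u=(1,\dots,1)$, and (3.1) gives the well-known vertex $(\tfrac12,\dots,\tfrac12)$ of the fractional vertex cover polyhedron. The proof shows that this construction works for every integer matrix that is not totally unimodular.

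## 4. A PROOF BY VEINOTT AND DANTZIG

The original proof of (1.6) ⟹ (1.7), credited in [4] to Gale, rests on Theorem 1. Veinott and Dantzig [9] removed that dependence. For the polyhedra $\{x\mid Ax\le b,\ x\ge0\}$, their argument runs as follows (see also [5, Section 5.4] and [6, Chapter 19]).

- (a) Add slack variables, and check that the polyhedra $\{w\ge0\mid [A\ \ I]\,w=b\}$ again have integral vertices.
- (b) Extend a non-singular submatrix $E$ of $A$ to a basis $B$ of $[A\ \ I]$ with $|\det B|=|\det E|$.
- (c) For each unit vector $e_i$, choose an integral $y$ with $z=y+B^{-1}e_i\ge0$.
- (d) Check that $b=Bz$ is integral and that $z$, filled out with zeros, is a vertex for this $b$.
- (e) Conclude that every column of $B^{-1}$ is integral, and deduce $\det B=\pm1$ from $\det B\cdot\det B^{-1}=1$.

The converse in Section 3 keeps only a counterpart of (d). Steps (a) and (b) disappear because rounding $Ax$ satisfies the rows outside $E$ in the original space. Steps (c) and (e) give way to the single fact that a square matrix with zero determinant over a field has a non-zero null vector. This one vector supplies all three properties needed of $u/p$. It is non-negative because the entries of $u$ are residues, it is fractional because $u\not\equiv0$, and its image under $E$ is integral because $Eu\equiv0$. No matrix is enlarged or inverted, and one right-hand side is used in place of $m$.

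For (1.7) ⟹ (1.5) we have kept the usual appeal to Cramer's rule, and claim no improvement when the polyhedron has vertices.

The polyhedra in (a)–(e) lie in an orthant, so that argument does not by itself cover the polyhedra without vertices in Theorem 1. (For a textbook account of that theorem see [6, Theorem 21.5].) The proof in [4] takes four lemmas on faces and a fifth that rests on the Smith normal form. In Section 2 the Lemma replaces the theory of faces. The normal form is replaced by the adjugate in one direction and by reduction modulo $p$ in the other.

Among later extensions, Chervet, Grappe and Robert [2, Section 4.1] build on the theorem of Veinott and Dantzig. Ekbatani, Natura and Végh [3, Theorem 3.8] determine the common denominator of the vertices, using a basis and a translation as in (c). The connection between total unimodularity and linear dependence over finite fields is also old, and is basic to Tutte's theory of regular matroids [8]. Our contribution is the use of a null vector modulo $p$ to write down the vertex (3.1) directly. We know of no earlier proof of the theorem by this route.
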